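# A Short Convergence Proof for Q-Learning Algorithms with Random Truncation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin, Xu, and Wang proposed an asynchronous Q-learning algorithm with growing truncation bounds for use in parallel computing. This paper gives a short proof that the truncations stop and the iterates converge with probability one. We treat finite discounted problems and finite stochastic shortest path problems under the usual conditions on proper and improper policies, with bounded computation times, costs of bounded variance, and Robbins–Monro stepsizes. One comparison inequality yields both boundedness and convergence, with no Liapunov function or weak convergence argument. Stepsizes indexed by global time need an additional condition, for which monotonicity suffices. Examples show that the original statement is false without some such condition.

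**Keywords** Q-learning · Random truncations · Asynchronous algorithms · Comparison method · Convergence

## 1 Introduction

When a parallel computer remaps its workload at run time, the transition law of the load is seldom known, and the processors finish their tasks at different moments. With this application in mind, Yin, Xu, and Wang [1] studied a form of Q-learning [2] in which each (state, action) pair has its own random computation times. Following Chen and Zhu [3], they reset the iterate whenever it leaves a ball, and then enlarge the ball.

Their main result (Theorems 3.1 and 3.2 in [1]) is that, with probability one (w.p.1), the interpolated iterates converge to a solution of a mean differential equation and the iterates converge to the optimal Q-values. The proof combines a level-crossing argument for a Liapunov function, equicontinuity, a martingale problem, and stability theory.

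For Q-learning without truncations, Tsitsiklis [4] proved convergence in the discounted case. For undiscounted problems with improper policies and general costs, his theorem assumes bounded iterates. Yu and Bertsekas [5] later established this boundedness by interpreting an auxiliary sequence as the total costs of nearby shortest path problems. Shorter arguments are available when the Bellman operator is a contraction: Szepesvári and Littman [6] and Wainwright [7] evaluate the sampled operator at the solution rather than at the iterate. Closest to our method is the work of Peng [8], who evaluates it at two fixed envelopes of the solution to obtain finite-time bounds for discounted problems with a constant stepsize and zero initialization.

We also use fixed vectors, namely those that the Bellman operator $T$ moves strictly down or strictly up. If $T(q)<q$, the strict gap eventually dominates the noise at $q$, *however large the iterates are*. The excess of the iterates over $q$, corrected for noise, then cannot set a new record, and it drains away. A reset to a fixed point of the space does not disturb this argument. Thus no contraction, rescaling, or separate stability theory is needed.

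Several ingredients are borrowed. Comparison with sub- and supersolutions is familiar from monotone numerical schemes [9]. We construct ours by Browder's approximation [10], and we use the decomposition condition on the noise studied in [11]. The contribution is the way they combine in Lemma 3.2. Apart from the contraction principle and martingale convergence, the proof quotes only the unique solvability of Bellman's equation.

We drop the averaging and Liapunov assumptions of [1]. We add one condition on the gains, (H4) below. It is automatic when each pair counts its own updates, and it holds for all nonincreasing stepsizes. The separate rate of convergence result in [1] is not considered.

Section 2 describes the algorithm, and Sect. 3 contains the entire proof. Section 4 gives examples concerning the hypotheses, and Sect. 5 closes with some remarks.

## 2 Q-Learning Algorithms

Consider a controlled Markov chain with finitely many states, finite action sets $U(i)$, transition probabilities $p_{ij}(d)$, mean costs $\bar c_{id}$, and discount factor $0<\beta\le1$. When $\beta=1$, state $0$ is absorbing and cost free. As in Remark 3.4 of [1], its Q-values are then held at zero, and we omit them from the vector $Q$. For a pair $x=(i,d)$, put

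$$
J_Q(j)=\min_{v\in U(j)}Q(j,v),\qquad T_x(Q)=\bar c_{id}+\beta\sum_jp_{ij}(d)J_Q(j),\tag{1}
$$

with $J_Q(0)=0$ when $\beta=1$.

Inequalities between vectors, including strict ones, hold in every component. We write $\|\cdot\|$ for the maximum norm and $z^+$ for the componentwise positive part. Each function $F(Q)=J_Q(j)$ satisfies

$$
F(Q)-F(Q')\le\|(Q-Q')^+\|\quad\text{for all }Q,Q'.\tag{2}
$$

Hence so does each $T_x$. In particular, $T$ is nonexpansive.

Each pair $x$ has integer computation times $0=\tau_0<\tau_1<\cdots$. We suppress their dependence on $x$, and that of the samples and gains. At time $\tau_k$, the processor for $x$ reads $Q_{\tau_k}$ and draws a cost $c_k$ and a successor state $w_k$. Its update, with gain $\alpha_k$, takes effect at time $\tau_{k+1}$. For $\tau_k\le n<\tau_{k+1}$, set

$$
\widetilde Q^x_n=Q_{\tau_k},\qquad G_{n,x}(Q)=c_k+\beta J_Q(w_k),\qquad a_n(x)=\alpha_k1_{\{n+1=\tau_{k+1}\}}.
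$$

The sampled functions $G_{n,x}$ also satisfy (2). The candidate for the next iterate is

$$
\widehat Q_{n+1}(x)=Q_n(x)+a_n(x)\big[G_{n,x}(\widetilde Q_n^x)-Q_n(x)\big].\tag{3}
$$

Fix a vector $Q^f$, a norm $|\cdot|$, and bounds $M_k\uparrow\infty$. Starting from any $Q_0$ and $\sigma_0=0$, define

$$
(Q_{n+1},\sigma_{n+1})=\begin{cases}(\widehat Q_{n+1},\sigma_n),&\text{if }|\widehat Q_{n+1}|\le M_{\sigma_n},\\ (Q^f,\sigma_n+1),&\text{otherwise.}\end{cases}\tag{4}
$$

The gains come from a deterministic sequence with

$$
\varepsilon_n>0,\qquad\sum_n\varepsilon_n=\infty,\qquad\sum_n\varepsilon_n^2<\infty.\tag{5}
$$

Both rules described in [1] are allowed: the *local clock* $\alpha_k=\varepsilon_k$ and the *global clock* $\alpha_k=\varepsilon_{\tau_{k+1}-1}$.

Finally, let $t_n=\sum_{j<n}\varepsilon_j$, and let $Q^n(t)=Q_m$ when $t_m\le t_n+t<t_{m+1}$. The mean differential equation of [1] is

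$$
\dot Q=\mu^{-1}(Q)\big(T(Q)-Q\big),\tag{6}
$$

where $\mu(Q)$ is the diagonal matrix of mean computation times.

**Remark 2.1** With the global clock and the noise $\delta_n(x)=G_{n,x}(\widetilde Q^x_n)-T_x(\widetilde Q^x_n)$, recursion (3)–(4) is algorithm (11) of [1]. We use the same test for the reset and for the counter $\sigma_n$, reading the absence of the update indicator in formula (10) of [1] as a misprint.

## 3 Convergence Analysis

We work under the following conditions, imposed on every pair $x=(i,d)$.

**(H1)** There is an integer $D$ such that $\tau_{k+1}-\tau_k\le D$ for all $k$.

**(H2)** There is a filtration $\{\mathcal G_k\}$ such that $\tau_k$ is $\mathcal G_k$-measurable and $(c_k,w_k)$ is $\mathcal G_{k+1}$-measurable. Given $\mathcal G_k$, the state $w_k$ has law $p_{i\cdot}(d)$, and $c_k$ has mean $\bar c_{id}$ and variance bounded by a constant.

**(H3)** Either $\beta<1$, or $\beta=1$ and the following holds. Some stationary policy is proper (it reaches $0$ w.p.1 from every state), and every improper stationary policy has cost $+\infty$ from some state.

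**(H4)** One of the following holds:

- (i) $\alpha_k$ is $\mathcal G_k$-measurable and $\sum_k\alpha_k=\infty$ w.p.1;
- (ii) the global clock is used, and either $\{\varepsilon_n\}$ is nonincreasing or $\varepsilon_{n+1}/\varepsilon_n\to1$.

**Remark 3.1** Conditions (H1)–(H3) are the sampling model of [1], the boundedness part of its condition (A1), and its condition (A3). The rest of (A1), and all of (A2) and (A4), are not needed. The duration of a computation may depend on the Q-values and on the sample being processed. The local clock always satisfies (H4)(i). For the global clock, (H4) is an addition to the hypotheses of [1], and Sect. 4 shows that it cannot simply be omitted.

Under (H3), the optimal cost $J^*$ is the unique solution of Bellman's equation

$$
J(i)=\min_{d\in U(i)}\Big[\bar c_{id}+\beta\sum_jp_{ij}(d)J(j)\Big],
$$

with $J(0)=0$ when $\beta=1$. This is the standard contraction result for $\beta<1$ and is proved in [12] for $\beta=1$. If $T(Q)=Q$, then $J_Q$ solves this equation. Hence $T$ has exactly one fixed point,

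$$
Q^*(i,d)=\bar c_{id}+\beta\sum_jp_{ij}(d)J^*(j).
$$

**Theorem 3.1** *Assume (5) and (H1)–(H4). Then, w.p.1, only finitely many truncations occur, $Q_n\to Q^*$, and $Q^n(\cdot)$ converges uniformly on $[0,\infty)$ to the solution $Q(\cdot)\equiv Q^*$ of (6).*

**Remark 3.2** Nothing is lost by having a constant limit. If $Q^n(\cdot)$ converges to any solution of (6), as asserted in [1], then $Q_n=Q^n(0)$ converges. That solution is therefore constant, and so equals $Q^*$.

The proof rests on three lemmas, of which the first two are deterministic.

**Lemma 3.1** *Under (H3), there are vectors $\underline q$ and $\overline q$ with rational components, arbitrarily close to $Q^*$, such that $T(\underline q)>\underline q$ and $T(\overline q)<\overline q$.*

*Proof* Let $z=Q^*+\mathbf 1$, where $\mathbf 1$ is the vector of ones, and let $0<\lambda<1$. The contraction $Q\mapsto\lambda z+(1-\lambda)T(Q)$ maps the ball $\|Q-Q^*\|\le1$ into itself. Its fixed point $q_\lambda$ satisfies

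$$
(1-\lambda)\big(T(q_\lambda)-q_\lambda\big)=\lambda(q_\lambda-z).
$$

As $\lambda\to0$, every limit point of $q_\lambda$ is fixed by $T$, so $q_\lambda\to Q^*$. For small $\lambda$ we thus have $q_\lambda<z$, and hence $T(q_\lambda)<q_\lambda$. This strict inequality persists at nearby rational vectors. Taking $z=Q^*-\mathbf 1$ gives $\underline q$. □

When $\beta<1$, one can simply start from $Q^*\pm\gamma\mathbf 1$ with $\gamma>0$.

Call a real sequence $\{\xi_n\}$ *negligible* for the pair $x$ if

$$
a_n(x)\xi_n=s_n+a_n(x)r_n,\qquad\text{where }\sum_ns_n\text{ converges and }r_n\to0.\tag{7}
$$

**Lemma 3.2** *Let (3) hold with $Q_{n+1}\in\{\widehat Q_{n+1},Q^f\}$. Suppose that, for every $x$:*

- *the functions $G_{n,x}$ satisfy (2);*
- *$0\le a_n(x)\to0$ and $\sum_na_n(x)=\infty$;*
- *each component of $\widetilde Q^x_n$ is taken from one of $Q_{\rho_n},\dots,Q_n$, where $\rho_n\to\infty$.*

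*Let $q$ be a vector such that $\{G_{n,x}(q)-T_x(q)\}$ is negligible for every $x$.*

(a) *If $T(q)<q$, then $\{\widehat Q_n\}$ is bounded above. If also $Q_n=\widehat Q_n$ for all large $n$, then $\limsup_nQ_n\le q$.*

(b) *If $T(q)>q$, then $\{\widehat Q_n\}$ is bounded below. If also $Q_n=\widehat Q_n$ for all large $n$, then $\liminf_nQ_n\ge q$.*

*Proof* For (a), choose $\eta>0$ with $T(q)\le q-2\eta\mathbf 1$. Let $s_n(x)$ and $r_n(x)$ be the terms in (7), and define

$$
R_n=\sum_{j\ge n}s_j,\qquad e_n=Q_n-q+R_n,\qquad\widehat e_n=\widehat Q_n-q+R_n,\qquad u_n=\max_{\rho_n\le m\le n}\|e_m^+\|.
$$

Then $R_n\to0$. Writing $a=a_n(x)$, we obtain from (3) and (7)

$$
\widehat e_{n+1}(x)=(1-a)e_n(x)+a\Big[G_{n,x}(\widetilde Q_n^x)-G_{n,x}(q)+T_x(q)-q(x)+R_n(x)+r_n(x)\Big].
$$

By (2), the first difference in the bracket is at most $u_n+\max_{\rho_n\le m\le n}\|R_m\|$. The second is at most $-2\eta$. Since $R_n\to0$ and $r_n\to0$, there is an $N$ such that, for all $n\ge N$ and all $x$, we have $a_n(x)\le1$ and

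$$
\widehat e_{n+1}(x)\le\big(1-a_n(x)\big)e_n(x)+a_n(x)(u_n-\eta).\tag{8}
$$

Let $C\ge0$ bound the components of $e_0,\dots,e_N$ and of all the vectors $Q^f-q+R_n$. If $n\ge N$ and $e_0,\dots,e_n\le C\mathbf 1$, then (8) gives $\widehat e_{n+1}\le C\mathbf 1$. Hence $e_{n+1}\le C\mathbf 1$, whether or not a reset occurs. By induction, $\{e_n\}$ and $\{\widehat Q_n\}$ are bounded above.

Now suppose that $Q_n=\widehat Q_n$ for all large $n$. Put $L=\limsup_n\|e_n^+\|\le C$ and $\ell=L-\eta/2$. For large $n$ we have $u_n-\eta\le\ell$, so (8) gives

$$
e_{n+1}(x)-\ell\le\big(1-a_n(x)\big)\big(e_n(x)-\ell\big).
$$

Because $\sum_na_n(x)=\infty$, it follows that $\limsup_ne_n(x)\le\ell$ for every $x$. Thus $L\le\max\{0,L-\eta/2\}$, which forces $L=0$. This proves (a).

For (b), change the signs of all the vectors, and replace each function $F$ by $Q\mapsto-F(-Q)$. This preserves (2), (3), and negligibility, so (a) applies. □

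It remains to check the noise at a fixed vector, where its variance is bounded.

**Lemma 3.3** *Assume (5), (H1), (H2), and (H4), and fix $x$ and $q$. Then, w.p.1, $\sum_na_n(x)=\infty$ and $\{G_{n,x}(q)-T_x(q)\}$ is negligible.*

*Proof* Only the update times matter, so we index by $k$. The variables $\xi_k=c_k+\beta J_q(w_k)-T_x(q)$ satisfy $E[\xi_k|\mathcal G_k]=0$ and $E[\xi_k^2|\mathcal G_k]\le K^2$ for a constant $K$.

In case (H4)(i), the series $\sum_k\alpha_k\xi_k$ is an $L^2$-bounded martingale, since $\sum_k\alpha_k^2\le\sum_n\varepsilon_n^2$. It converges w.p.1, and we are done.

In case (H4)(ii), let $\underline\alpha_k$ and $\overline\alpha_k$ be the minimum and maximum of $\varepsilon_j$ over $\tau_k\le j<\tau_k+D$. They are $\mathcal G_k$-measurable and enclose $\alpha_k$. Also,

$$
\sum_k\overline\alpha_k^{\,2}\le D\sum_n\varepsilon_n^2<\infty,\qquad D\sum_k\overline\alpha_k\ge\sum_n\varepsilon_n=\infty.
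$$

Put $b_k=E[\alpha_k\xi_k|\mathcal G_k]$. The series $\sum_k(\alpha_k\xi_k-b_k)$ is an $L^2$-bounded martingale and converges w.p.1. Moreover,

$$
|b_k|=\big|E[(\alpha_k-\underline\alpha_k)\xi_k\,|\,\mathcal G_k]\big|\le K(\overline\alpha_k-\underline\alpha_k).
$$

If $\{\varepsilon_n\}$ is nonincreasing, the differences $\overline\alpha_k-\underline\alpha_k$ have sum at most $D\varepsilon_0$. If $\varepsilon_{n+1}/\varepsilon_n\to1$, they are $o(\alpha_k)$. Either way, (7) holds and $\sum_k\alpha_k=\infty$. □

*Proof of Theorem 3.1* Fix a sample path on which Lemma 3.3 holds for all pairs and all rational $q$. Take $\underline q$ and $\overline q$ from Lemma 3.1. Lemma 3.2, with $\rho_n=\max\{0,n-D\}$, shows that $\{\widehat Q_n\}$ is bounded.

Each truncation raises $\sigma_n$ by one and requires $M_{\sigma_n}<\sup_m|\widehat Q_m|$. Hence there are finitely many truncations. Lemma 3.2 now gives

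$$
\underline q\le\liminf_nQ_n\le\limsup_nQ_n\le\overline q.
$$

Letting $\underline q$ and $\overline q$ approach $Q^*$ yields $Q_n\to Q^*$. Finally,

$$
\sup_{t\ge0}\|Q^n(t)-Q^*\|=\sup_{m\ge n}\|Q_m-Q^*\|\to0,
$$

and the constant $Q^*$ solves (6) whatever the matrix $\mu$ is. □

The noise in [1] may also be viewed as an abstract sequence. In that reading, the same argument identifies exactly which sequences are admissible, with no regularity of the stepsizes.

**Theorem 3.2** *Assume (5), (H1), and (H3). Run (3)–(4) with $G_{n,x}(Q)=T_x(Q)+\delta_n(x)$, where the $\delta_n(x)$ are arbitrary real numbers. On any path with $\sum_na_n(x)=\infty$ for all $x$, the conclusions of Theorem 3.1 hold if and only if $\{\delta_n(x)\}$ is negligible for every $x$.*

*Proof* The functions $G_{n,x}$ satisfy (2), and $G_{n,x}(q)-T_x(q)=\delta_n(x)$ for every $q$. Thus the preceding proof gives sufficiency. Conversely, after the last truncation,

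$$
a_n(x)\delta_n(x)=\big[Q_{n+1}(x)-Q_n(x)\big]+a_n(x)\big[Q_n(x)-T_x(\widetilde Q_n^x)\big].
$$

If $Q_n\to Q^*$, this is a decomposition of the form (7). □

**Remark 3.3** The proof in [1] uses two estimates on consecutive blocks of fixed length in the time scale $t_n$. First, the sums of $a_n(x)$ over the blocks stay away from zero (proof of Lemma 3.1 there). Second, the partial sums of $a_n(x)\delta_n(x)$ within the blocks tend uniformly to zero (the use made of (A2) after formula (18) there).

These estimates imply the hypotheses of Theorem 3.2. The first gives $\sum_na_n(x)=\infty$. On each block, let $r_n$ be the $a_n(x)$-weighted average of $\delta_n(x)$, so that $r_n\to0$. The terms $s_n=a_n(x)(\delta_n(x)-r_n)$ sum to zero over each block, and their partial sums within blocks tend to zero. This gives (7). So Theorem 3.2 covers every case in which those two estimates are valid.

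## 4 Necessity of the Conditions

The examples below are not used in the proof. All of them use the global clock and satisfy (A1)–(A4) of [1], as far as these apply. In the first two, $\beta=1$, and there is a single pair, which leads directly to state $0$ at mean cost zero. Thus $T\equiv0$ and $Q^*=0$. We take $Q_0=Q^f=1$ and $M_0>1$. Condition (A3) is immediate, and (A4) holds with $V(Q)=Q^2$.

**Example 4.1** (Finite total gain) Let all costs be zero and $\tau_k=2k$, so that (A1) and (A2) hold trivially. Take $\varepsilon_n=1/(n+1)$ for even $n$ and $\varepsilon_n=2^{-n}$ for odd $n$. Then (5) holds, but updates use only odd $n$, and

$$
Q_n\to\prod_{j\text{ odd}}(1-2^{-j})>0.
$$

Hence Theorems 3.1 and 3.2 of [1] fail as printed.

**Example 4.2** (Infinite total gain is not enough) Let the costs $c_k$ be independent fair signs. Take $\varepsilon_n=1/(n+1)$ for even $n$ and $\varepsilon_n=2/(n+1)$ for odd $n$. Choose the duration of the $k$th computation to be either $2$ or uniform on $\{1,3\}$, so that $\tau_{k+1}$ is even exactly when $c_k=1$.

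The conditional mean duration is always $2$, which gives (A1). Since $\sum_kk^{1/4}\varepsilon_kc_k$ converges w.p.1, the tails of $\sum_k\varepsilon_kc_k$ are $o(n^{-1/4})$. This gives (A2), with block length $\Delta_n=n^{-1/4}$ in the notation of [1].

Here $\sum_k\alpha_k=\infty$, and

$$
\alpha_k\Big(c_k-\frac13\Big)=\frac{4c_k}{3\tau_{k+1}}.
$$

The series of these terms converges w.p.1, because replacing $\tau_{k+1}$ by $\tau_k$ for $k\ge1$ gives an $L^2$-bounded martingale at a summable error. Theorem 3.2, applied to the problem with mean cost $1/3$, shows that $Q_n\to1/3\ne Q^*$.

Our proof uses the Bellman form (1), which is how $T$ is defined in [1]. The last example shows that the Liapunov condition (A4) would not support the theorem for a general continuous map.

**Example 4.3** Let there be no noise, and let

$$
T(Q)=Q+AQ,\qquad A=\begin{pmatrix}1&-2\\2&-2\end{pmatrix}.
$$

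The matrix $A$ is stable, so (A4) holds with a quadratic $V$. Give the two components computation times $1$ and $3$. Take $Q_0=Q^f$ with $|Q^f|=1$, $M_k=k+2$, and $\varepsilon_n=\theta/(n+1)$ with $\theta>0$ small. If $n$ is a multiple of $3$ and no reset occurs in the next three steps, then

$$
Q_{n+3}=\big(I+\varepsilon_nB+o(\varepsilon_n)\big)Q_n,\qquad B=\operatorname{diag}(3,1)A.
$$

The matrix multiplying $Q_n$ is $I+O(\theta)$ uniformly in $n$, so it is invertible. Since $B$ has trace $1$ and determinant $6$, the matrix $-B$ is stable. Hence some positive definite quadratic form increases over these three steps for all large $n$.

Suppose that $Q_n\to0$. Then the resets stop. Since $|Q_n|\le n+2$, every ordinary step has size $O(\theta)$. So $Q_n\neq0$ at the first multiple of $3$ from the last reset on (or at time $0$, if there is no reset), and therefore at all later multiples of $3$. The quadratic form is then positive and eventually increasing along these times, a contradiction. By the argument of Remark 3.2, $Q^n(\cdot)$ does not converge to a solution of (6) either.

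## 5 Further Remarks

The synchronous algorithm is the case $D=1$. Its gains are deterministic, so Theorem 3.1 holds for every sequence satisfying (5).

Lemma 3.2 requires neither resets nor bounded delays. Consider Q-learning along a single trajectory, or in the totally asynchronous model of [4], under (H3) and with costs of bounded conditional variance. Suppose that the gains $a_n(x)\in[0,1]$ are chosen before the corresponding samples are drawn, that $\sum_na_n(x)=\infty$ and $\sum_na_n(x)^2<\infty$ w.p.1, and that old information is eventually discarded. For fixed $q$, the series

$$
\sum_na_n(x)\big[G_{n,x}(q)-T_x(q)\big]
$$

is a martingale whose conditional variances have a finite sum, so it converges w.p.1. Lemmas 3.1 and 3.2 then give boundedness and convergence, with or without truncations. In particular, they recover the convergence theorem for stochastic shortest path problems obtained by combining [4] and [5].
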